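# Noise Prevents Overfitting: Optimal Rates for Differentially Private Learning with a Hypernetwork

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-DeepSets (Nishikawa, Takakura and Hasegawa, 2026) is a hypernetwork trained on $M$ public datasets. It turns a private dataset of size $N$ into model parameters through one noisy $k$-dimensional embedding. For linear regression in dimension $d$, its known error bound is $\tilde O(d^2/\sqrt M+d/N+k^3/(\epsilon N)^2)$ plus a truncation error. We prove that the same estimator has error $\tilde O(d^2/M+k/N+k^2/(\epsilon N)^2)$ plus the truncation error. This holds for every bounded task distribution, including when $d>N$.

For coefficients that decay polynomially in an unknown basis, tying the encoder and decoder weights reduces the first term to $dk/(MN)$, with the training loss unchanged. We prove a matching lower bound for all algorithms. The resulting rate is optimal up to constants under zero-concentrated differential privacy, jointly in $M$, $N$, $d$ and the privacy level.

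## 1 Introduction

Gradient methods for differentially private (DP) learning pay for privacy in every coordinate of the model. Nishikawa et al. (2026) proposed DP-DeepSets to avoid this cost. An encoder maps each example to $\mathbb R^k$, the clipped codes are averaged and perturbed once, and a decoder outputs the parameters. Both networks are fitted on public tasks.

Their main theorem bounds the error of the fitted network in linear regression. The bound is informative only when $N\gg d$ and $M\gg d^4$, even if the tasks are nearly low-dimensional. The first restriction appears to be built into the method: training evaluates the generated parameters on the examples that produced them, so it rewards overfitting. This raises a question:

> *Can a hypernetwork trained in this way attain the optimal private error, and how many public datasets does it need?*

We answer both parts. Our starting point is that the noisy embedding carries only about $k$ nats about the sampling fluctuations of a dataset. Overfitting therefore costs about $k/N$, however large the networks are. The table compares the bounds, omitting logarithms and the truncation error.

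| Result | Public-data term | Sampling term | Privacy term |
|---|---|---|---|
| Nishikawa et al. (2026) | $d^2/\sqrt M$ | $d/N$ | $k^3/(\epsilon N)^2$ |
| Theorem 1, same estimator | $d^2/M$ | $k/N$ | $k^2/(\epsilon N)^2$ |
| Theorem 1, hidden width $O(k)$ | $dk/M$ | $k/N$ | $k^2/(\epsilon N)^2$ |
| Theorem 3, tied weights, $M\gtrsim k$ | $dk/(MN)$ | $k/N$ | $k^2/(\epsilon N)^2$ |

We make three contributions.

1. We improve all three terms for the original estimator, under a weaker assumption on the tasks (Theorem 1).
2. We give a smaller public-data term for a weight-tied subclass trained with the same loss (Theorem 3). With a suitable noise level, this bound has no logarithmic factors.
3. We prove matching lower bounds (Theorem 4). They determine the minimax rate for all $M$, $N$, $d$ and privacy levels $\rho\le1$ (Corollary 5).

**Related work.** The closest work is Nishikawa et al. (2026), whose model, architecture and loss we use. Our comparison network refines their encoder, which approximates a projection of $yx$. Räisä et al. (2024) earlier meta-learned a private regression mechanism.

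Rates for hand-designed private estimators are known in related models. Cai et al. (2021) studied the rate $d/N+d^2/(\epsilon N)^2$ for unstructured regression. Bombari et al. (2025) removed its logarithmic factors in the proportional regime by allowing frequent clipping. The exponents of $N$ in our rate also occur in private nonparametric regression with a known basis (Cai et al., 2023, 2024). Chen et al. (2026) treat known Gaussian priors. These works do not analyze a trained network or a prior learned from finitely many tasks.

Terms of order $dk/(MN)$ are familiar from learning an exactly $k$-dimensional shared representation (Du et al., 2021; Tripuraneni et al., 2021; Cai et al., 2026). Thaker et al. (2024) and Niu et al. (2024) follow that step with private regression, and Thaker et al. prove a lower bound for such two-stage methods. Our tasks have full rank, our training is end to end, and our lower bound covers all algorithms.

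Controlling overfitting through information goes back to Russo and Zou (2016) and Xu and Raginsky (2017). Leblanc et al. (2024) use bottlenecks to certify the outputs of hypernetworks. We need an exponential-moment form of this idea that survives minimization over the network. Our lower bounds use van Trees arguments (Gill and Levit, 1995), one of them on the orthogonal group, with a score bound in the style of Cai et al. (2023, 2024).

## 2 Background

### 2.1 Differential Privacy

Let $P,P'$ be the output laws of an algorithm on two datasets that differ in one example. The algorithm is $(\epsilon,\delta)$-DP if $P(A)\le e^\epsilon P'(A)+\delta$ for all such pairs and all events $A$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if the Rényi divergences satisfy $D_a(P\|P')\le a\rho$ for all such pairs and all $a>1$ (Bun and Steinke, 2016). If the algorithm also reads public data, we require privacy for every value of those data.

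### 2.2 The Gaussian Mechanism

Consider an average of $N$ vectors of norm at most $C$. Adding $\mathcal N(0,s^2I)$ noise with
$$s^2=\frac{2C^2}{\rho N^2}\tag{1}$$
makes it $\rho$-zCDP. For $\epsilon<1$ and $\delta\le1/2$, the choice $\rho=\epsilon^2/(4\log(1.25/\delta))$ also makes it $(\epsilon,\delta)$-DP (Dwork and Roth, 2014). This is the calibration of Nishikawa et al. We state our results in terms of $\rho\in(0,1]$.

## 3 Framework: DP-DeepSets and Its Training

### 3.1 Architecture

Write $\mathrm{clip}_C$ for Euclidean projection onto the ball of radius $C$, and fix a constant $F\ge1$. For examples $p_n=(x_n,y_n)\in\mathbb R^{d+1}$, DP-DeepSets outputs
$$\phi(p_{1:N},\xi)=\mathrm{clip}_F\,\phi_2\Big(\xi+\frac1N\sum_{n=1}^N\mathrm{clip}_C\,\phi_1(p_n)\Big),\qquad \xi\sim\mathcal N(0,s^2I_k).$$
We take $s$ from (1), so the output is $\rho$-zCDP.

The class $\Phi=\Phi(L,W,B,C,k)$ consists of all such maps in which $\phi_1:\mathbb R^{d+1}\to\mathbb R^k$ and $\phi_2:\mathbb R^k\to\mathbb R^d$ are ReLU networks of depth $L$. Their hidden layers have width at most $W$, and their weights and biases lie in $[-B,B]$. For $W>d$ this is the class of Nishikawa et al.

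### 3.2 Training

Given public datasets $p^{(m)}_{1:N}$ and independent copies $\xi^{(m)}$ of $\xi$, the training loss is
$$\mathcal L(\phi)=\frac1{MN}\sum_{m=1}^M\sum_{n=1}^N\Big(\phi(p^{(m)}_{1:N},\xi^{(m)})^\top x^{(m)}_n-y^{(m)}_n\Big)^2 .$$
Let $\hat\phi$ be any measurable minimizer of $\mathcal L$ over $\Phi$.

## 4 Theoretical Analysis: Optimal Rates in Linear Regression

A task has a random parameter $w\in\mathbb R^d$ and $N$ examples $y_n=w^\top x_n+z_n$. The inputs $x_n\sim\mathrm{Unif}(\sqrt d\,\mathbb S^{d-1})$, the noises $z_n\sim\mathcal N(0,1)$ and $w$ are independent. The $M$ public tasks and the private task are i.i.d.

**Assumption 1.** Almost surely, $\|w\|\le F$.

**Assumption 2.** We have $w=Ov$ for an orthogonal matrix $O$ shared by all tasks, and the $v_i$ are independent and uniform on $[-\alpha_i,\alpha_i]$. Here $\|\alpha\|\le F$ and $\underline\alpha\, i^{-\gamma}\le\alpha_i\le\overline\alpha\, i^{-\gamma}$, with $\underline\alpha>0$ and $\gamma>1/2$.

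Nishikawa et al. consider Assumption 2 with $O=I$. Our implicit constants depend only on $F$, and also on $\gamma,\underline\alpha,\overline\alpha$ under Assumption 2.

Let $\tau_k$ be the sum of all but the $k$ largest eigenvalues of $\mathbb E[ww^\top]$. Under Assumption 2, $\tau_k\lesssim\int_k^dt^{-2\gamma}dt$, which is their truncation error. Define
$$T=2+\rho N^2,\qquad V_k=\frac kN+\frac{k^2}{\rho N^2},\qquad \bar V_k=\frac kN\log\Big(2+\frac{\rho N}k\Big)+\frac{k^2}{\rho N^2}.$$

### 4.1 Upper Bound for DP-DeepSets

For a sufficiently large constant $c_0=c_0(F)$, we require
$$1\le k\le d,\qquad L\ge c_0\log^2T,\qquad W\ge c_0k,\qquad B\ge2,\qquad 1\le C\le B.\tag{2}$$

**Theorem 1.** *Suppose Assumption 1 and (2) hold, and put $H=(dW+LW^2)L\log(2dNWB)$. Then, for all $M,N\ge1$,*
$$\mathbb E\|\hat\phi(p_{1:N},\xi)-w\|^2\lesssim\frac HM+\bar V_k+\tau_k.\tag{3}$$
*Moreover, for every $t\ge1$,*
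$$\mathbb P\Big(\|\hat\phi(p_{1:N},\xi)-w\|^2\ge t(\bar V_k+\tau_k)\Big)\lesssim\frac1t+\frac HM.\tag{4}$$
*If the depth satisfies only $L\ge c_0\log T$, both bounds hold with $k^2/(\rho N^2)$ multiplied by $\log^2T$.*

The proof is in Appendix A. With suitable constants, the last assertion covers the hyperparameters of Nishikawa et al. whenever $\epsilon N\ge2\log^2(e/\delta)$. In that case $H=\tilde O(d^2)$. The narrower choice $W\asymp k$ gives $H=\tilde O(dk)$. By (4), $\tilde O(dk)$ public datasets then give error $O(\bar V_k+\tau_k)$ with probability $0.99$.

**Remark (noise floor).** Replacing $\rho$ by $\min\{\rho,k/N\}$ in (1) can only add noise, so privacy is preserved. It turns $\bar V_k$ into $O(V_k)$.

### 4.2 Upper Bound with Tied Weights

Theorem 1 compares $\hat\phi$ with networks from the following family. Let $\mathcal U$ be the set of $d\times k$ matrices with orthonormal columns.

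**Proposition 2.** *Under (2), there are ReLU networks $\psi_1,\psi_2$, independent of the task distribution, with the following property. For each $U\in\mathcal U$, the encoder $\psi_1(U^\top x,y)$ and the decoder $U\psi_2(\cdot)$ define an element $\phi_U\in\Phi$. For every fixed $w$ with $\|w\|\le F$,*
$$\mathbb E\|\phi_U(p_{1:N},\xi)-w\|^2\lesssim V_k+\|w-UU^\top w\|^2 .$$

The encoder clips $yU^\top x$ at radius $O(\sqrt k)$, and the decoder undoes the resulting bias. This avoids any logarithmic loss.

Let $\tilde\phi$ be a measurable minimizer of the same loss $\mathcal L$ over the tied class $\{\phi_U:U\in\mathcal U\}$.

**Theorem 3.** *Suppose Assumption 2 and (2) hold. There is an absolute constant $c_1\ge1$ such that, if $M\ge c_1k$,*
$$\mathbb E\|\tilde\phi(p_{1:N},\xi)-w\|^2\lesssim\frac{dk}{MN}+\bar V_k+k^{1-2\gamma}.$$

The proof is in Appendix B.

### 4.3 Lower Bound for All Private Algorithms

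Define
$$r_{\rm dim}=\min\{1,V_d\},\qquad r_{\rm priv}=N^{-\frac{2\gamma-1}{2\gamma}}+(\rho N^2)^{-\frac{2\gamma-1}{2\gamma+1}},\qquad r_{\rm pub}=\Big(\frac d{MN}\Big)^{\frac{2\gamma-1}{2\gamma}}+M^{-(2\gamma-1)} .$$

**Theorem 4.** *Under Assumption 2, let $\hat w$ be the output of any $\rho$-zCDP algorithm with access to the public datasets and to $\alpha$.*

*(a) For every $O$, even if $O$ is known, $\mathbb E\|\hat w-w\|^2\gtrsim\min\{r_{\rm dim},r_{\rm priv}\}$.*

*(b) If $O$ is Haar distributed and unobserved, $\mathbb E\|\hat w-w\|^2\gtrsim\min\{r_{\rm dim},r_{\rm priv}+r_{\rm pub}\}$.*

*Both bounds also hold, with $\rho=\epsilon^2$, for $(\epsilon,\delta)$-DP algorithms with $\epsilon\le1$ and $\delta\le\epsilon^2/d$.*

**Corollary 5.** *Under Assumption 2, for all $M,N,d\ge1$ and $\rho\in(0,1]$,*
$$\inf_{\hat w\ \rho\text{-zCDP}}\ \sup_O\ \mathbb E\|\hat w-w\|^2\asymp\min\{r_{\rm dim},\,r_{\rm priv}+r_{\rm pub}\}.$$
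*With the noise floor and a suitable $k$, the network $\tilde\phi$ attains this rate. Likewise, $\hat\phi$ has error $O(\min\{r_{\rm dim},r_{\rm priv}\}+H/M)$.*

The proofs are in Appendices C and D.

**Comparison in the high-dimensional regime.** After tuning $k$, the earlier bound has privacy term $\tilde O((\epsilon N)^{-(2\gamma-1)/(\gamma+1)})$. The optimal exponent is $(2\gamma-1)/(\gamma+1/2)$. The earlier bound needs $M\gtrsim d^4/r^2$ to certify error $r$. With tied weights, $M=d$ always suffices to match, up to constants, an algorithm that knows the prior.

Theorem 4 also extends the separation from DP-SGD. Started at zero, DP-SGD is rotation equivariant, so its risk does not depend on $O$. Part (b) with $M=1$ bounds that risk below by $\Omega(r_{\rm dim})$ for every clipping level, step size and number of steps. In particular, the risk is $\Omega(1)$ when $d\ge\sqrt\rho\,N$, while $\tilde\phi$ with $M\ge d$ has risk $O(r_{\rm priv})$.

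## 5 Conclusion

The noise in DP-DeepSets limits the overfitting that its training loss encourages. Given enough public tasks, the original estimator therefore attains the optimal dimension-free rate up to logarithms. With tied weights and the noise floor, the same loss is optimal up to constants for every number of public tasks.

**Limitations and future work.** Like Nishikawa et al., we analyze exact minimizers, assume isotropic inputs, and tune $k$ using $\gamma$. We do not claim that $H/M$ is sharp for the untied class. Under $(\epsilon,\delta)$-DP with $\delta\le\epsilon^2/d$, the upper and lower bounds can differ by a factor of $O(\log(1/\delta))$.

## Appendix A. Proof of Theorem 1

The standard facts (F1)–(F6) are stated in Appendix E. Squared errors never exceed $4F^2$, so Theorem 1 and Proposition 2 are trivial if $V_k>1$. We therefore assume $k\le N$ and $k^2\le\rho N^2$.

For one task, write $h_\phi=\phi(p_{1:N},\xi)-w$ and
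$$f(h)=\frac1N\sum_{n=1}^N\big[(x_n^\top h)^2-2z_nx_n^\top h\big].$$
Let $\hat{\mathbb E}$ denote the average over the public tasks. Then $\mathcal L(\phi)-\hat{\mathbb E}f(h_\phi)$ does not depend on $\phi$.

### A.1 Bounding the Empirical Error

The key lemma compares the in-sample loss with the estimation error.

**Lemma 6.** *Put $a=1/(32F^2)$, $\lambda=aN/(17k)$ and $J=\log(6+3\rho N/k)$. Let $Z(h)$ be either $\|h\|^2/4-f(h)$ or $f(h)-4\|h\|^2$. Then $\mathbb E e^{\lambda Z(h_\phi)}\le e^J$ for every fixed $\phi\in\Phi$.*

*Proof.* First fix $h$ with $\|h\|\le2F$, and let $X=x^\top h$. Integrating over $z$ and using (F1),
$$\mathbb Ee^{-a(X^2-2zX)}\le\mathbb Ee^{-aX^2/2}\le1-\tfrac a2\|h\|^2+\tfrac{3a^2}8\|h\|^4\le e^{-a\|h\|^2/4},$$
$$\mathbb Ee^{a(X^2-2zX)}\le\mathbb Ee^{2aX^2}\le(1-4a\|h\|^2)^{-1/2}\le e^{4a\|h\|^2}.$$
The examples are independent, so
$$\mathbb Ee^{aNZ(h)}\le1.\tag{5}$$

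Now condition on $w$. Let $\bar e=N^{-1}\sum_n\mathrm{clip}_C\phi_1(p_n)$, let $\mu$ be its mean, and put $\sigma^2=2s^2+C^2/(Nk)$. Let $\Lambda$ be the log density ratio of $\mathcal N(\bar e,s^2I)$ to $\mathcal N(\mu,\sigma^2I)$, evaluated at the embedding $\bar e+\xi$. With $Y=N\|\bar e-\mu\|^2/C^2$,
$$\Lambda=\frac k2\log\frac{\sigma^2}{s^2}-\frac{\|\xi\|^2}{2s^2}+\frac{\|\xi+\bar e-\mu\|^2}{2\sigma^2}\le\frac k2\log\Big(2+\frac{\rho N}k\Big)+kY.$$
By (F2), $\mathbb P(Y\ge y)\le2e^{-y/8}$. Hence $\mathbb Ee^{Y/16}\le3$.

Reweighting by $e^{-\Lambda}$ makes the embedding independent of the examples and leaves their law unchanged. Since $h_\phi$ is a function of the embedding, (5) gives $\mathbb Ee^{aNZ(h_\phi)-\Lambda}\le1$. Take $t=1/(17k)$, so that $t/(1-t)\le1/(16k)$. Hölder's inequality yields
$$\mathbb Ee^{taNZ(h_\phi)}\le\big(\mathbb Ee^{aNZ(h_\phi)-\Lambda}\big)^t\big(\mathbb Ee^{t\Lambda/(1-t)}\big)^{1-t}\le3\Big(2+\frac{\rho N}k\Big).\qquad\square$$

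By Jensen's inequality, every fixed $\phi^*\in\Phi$ satisfies
$$\mathbb Ef(h_{\phi^*})\le4\,\mathbb E\|h_{\phi^*}\|^2+J/\lambda.\tag{6}$$

**Discretization.** After padding with zeros, $\Phi$ is parameterized by a cube $[-B,B]^P$ with $P\lesssim dW+LW^2$. Every weight matrix has operator norm at most $\Gamma=2(d+W)B$, and clipping is 1-Lipschitz. Suppose two parameter vectors differ by at most $\eta$ in each entry. Changing one layer at a time gives
$$\|h_\phi-h_{\phi'}\|\le\eta\,\Gamma^{O(L)}\Big(1+\|\xi\|+\frac1N\sum_n\|p_n\|\Big).$$
On the ball of radius $2F$, the function $f$ has Lipschitz constant at most $4Fd+2\sqrt d\,N^{-1}\sum_n|z_n|$. Also $\mathbb E\|p_n\|^2\lesssim d$ and $\mathbb E\|\xi\|^2\le2B^2$.

A grid of mesh $(2dNWB)^{-O(L)}$ therefore gives a set $\Phi_0\subset\Phi$ with $\log|\Phi_0|\lesssim H$ and the following property. Every $\phi\in\Phi$ has a neighbor $\phi'\in\Phi_0$ such that, on every task,
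$$\big|\|h_\phi\|^2-\|h_{\phi'}\|^2\big|+|f(h_\phi)-f(h_{\phi'})|\le\Upsilon.\tag{7}$$
Here $\Upsilon$ depends only on the task and its noise $\xi$, and $\mathbb E\Upsilon\le1/N$.

If task variables $Z_\phi$ satisfy $\mathbb Ee^{\lambda'Z_\phi}\le e^{J'}$ for all $\phi\in\Phi_0$, then independence and Jensen's inequality give
$$\mathbb E\max_{\phi\in\Phi_0}\hat{\mathbb E}Z_\phi\le\frac1{\lambda'}\Big(J'+\frac{\log|\Phi_0|}M\Big).\tag{8}$$
Apply this to $\|h_\phi\|^2/4-f(h_\phi)$ using Lemma 6. Together with (6), (7) and $\hat{\mathbb E}f(h_{\hat\phi})\le\hat{\mathbb E}f(h_{\phi^*})$, it gives
$$\mathbb E\,\hat{\mathbb E}\|h_{\hat\phi}\|^2\lesssim\mathbb E\|h_{\phi^*}\|^2+\frac kN\Big(J+\frac HM\Big).\tag{9}$$

### A.2 From the Empirical Error to the Test Error

For $r>0$, let $G_\phi=\min\{\|h_\phi\|^2,r\}$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E\exp((\mathbb EG_\phi/2-G_\phi)/r)\le1$. Apply (8) with $\lambda'=1/r$ and $J'=0$, and then use (7) and (9). On the private task, we obtain
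$$\mathbb E\min\{\|h_{\hat\phi}\|^2,r\}\lesssim\mathbb E\|h_{\phi^*}\|^2+\frac{kJ}N+\Big(r+\frac kN\Big)\frac HM.\tag{10}$$

### A.3 Constructing the Networks of Proposition 2

Put $u=U^\top x$, $\theta=U^\top w$ and $R=K\sqrt k$, where $K=K(F)\ge1$ is chosen below. The law of $u$ is orthogonally invariant and does not depend on $U$.

**The mean of the clipped statistic.** Let $\nu(w)=\mathbb E\,\mathrm{clip}_R(yu)$. Its Jacobian is $\mathbb E[ux^\top\mathbf 1\{|y|\|u\|<R\}]$, which has operator norm at most $1$ by Cauchy–Schwarz. Since $\nu(0)=0$,
$$\|\nu(w)-\nu(U\theta)\|\le\|w-U\theta\|,\qquad\|\nu(U\theta)\|\le F.\tag{11}$$
By invariance, $\nu(U\theta)=g(\|\theta\|)\,\theta/\|\theta\|$ for an odd function $g$. With $\varphi$ the standard normal density,
$$1-g'(t)=\mathbb E\Big[u_1^2\int_{|y|\|u\|>R}\varphi(y-tu_1)\,dy\Big].\tag{12}$$

**Inverting the bias.** Since $u$ is bounded, (12) extends $g$ to an entire function. Let $\mathcal Q=\{t:|\Re t|\le4F,\ |\Im t|\le1/2\}$. On $\mathcal Q$ we have $|\varphi(y-tu_1)|\le e^{u_1^2/8}\varphi(y-u_1\Re t)$. Cauchy–Schwarz, Markov's inequality and (F1) give
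$$|1-g'(t)|\le\big(\mathbb Eu_1^4e^{u_1^2/4}\big)^{1/2}\Big(\frac{\mathbb E[(u_1\Re t+z)^2\|u\|^2]}{R^2}\Big)^{1/2}\lesssim\frac1K.$$
Choose $K$ so that this is at most $1/(20F)$. Then $|t-g(t)|\le1/4$ on $\mathcal Q$.

For $|\Re\zeta|\le3F$ and $|\Im\zeta|\le1/4$, the map $t\mapsto\zeta+t-g(t)$ is thus a contraction of $\mathcal Q$ into itself. Its fixed point $g^{-1}(\zeta)$ is a uniform limit of holomorphic functions of $\zeta$. So $g^{-1}$ is holomorphic inside this rectangle and bounded by $5F$. It is also odd, real on the real axis and 2-Lipschitz.

The map $\Psi(e)=g^{-1}(\|e\|)\,e/\|e\|$ satisfies $\Psi(\nu(U\theta))=\theta$. It is 2-Lipschitz on $\{\|e\|\le2F\}$, because its radial and tangential derivatives are bounded by $2$.

Apply (F4) to $g^{-1}$ on $[-2F,2F]$ and take the odd part of the approximant. This gives a real polynomial $q$ of degree $O(\log T)$ with
$$\|q(\|e\|^2)\,e-\Psi(e)\|\le1/T\qquad\text{for }\|e\|\le2F.$$
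The coefficients of $q$ are bounded by $T^{O(1)}$. Indeed, the approximant is bounded on $[-1,1]$, so its Chebyshev coefficients there are bounded, and the $j$th Chebyshev polynomial has coefficients at most $3^j$.

**Implementation by ReLU networks.** A real number $t$ passes through a ReLU layer as the pair $(t_+,(-t)_+)$. Networks can therefore be composed and padded in depth without enlarging their weights. Multiplication by a constant of size $A\ge2$ takes $O(\log A)$ layers with weights at most $2$. By (F3) and an affine change of variables, products on $[-A,A]^2$ can be computed within $1/A$ with constant width, depth $O(\log A)$ and weights at most $2$.

Using $k$ such products, we obtain a network $\psi_1^\circ$ with $\|\psi_1^\circ(u,y)-yu\|\le1/T$ whenever $|y|,\|u\|\le T^2$.

A second network $\psi_2^\circ$ computes $\|e\|^2$, evaluates $q$ by Horner's rule, and multiplies by $e$. This takes $O(\log T)$ successive rounds of products. For $\|e\|\le2F$, all intermediate values and error amplification factors are $T^{O(1)}$. So $A=T^{O(1)}$ suffices for $\|\psi_2^\circ(e)-\Psi(e)\|\le2/T$ on this ball.

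Set $\psi_1=(C/R)\psi_1^\circ$ and $\psi_2(e)=\psi_2^\circ(Re/C)$. The widths are $O(k)$, and the depths are $O(\log T)$ and $O(\log^2T)$. Since $C/R\le B$ and $R/C\le T^{O(1)}$, we have $\phi_U\in\Phi$.

**The error.** The input of $\psi_2^\circ$ is
$$\hat\nu=\frac1N\sum_n\mathrm{clip}_R\,\psi_1^\circ(u_n,y_n)+\frac RC\,\xi.$$
By Markov's inequality and $k^2\le T$,
$$\mathbb E\|\mathrm{clip}_R\psi_1^\circ(u,y)-\mathrm{clip}_R(yu)\|^2\le T^{-2}+4R^2(1+F^2+k)T^{-4}\lesssim K^2T^{-2}.$$
Since $\mathbb E\|yu\|^2\lesssim k$, equation (1) now gives
$$\mathbb E\|\hat\nu-\nu(w)\|^2\lesssim\frac kN+\frac{K^2k^2}{\rho N^2}.\tag{13}$$
Finally,
$$\|\phi_U(p_{1:N},\xi)-w\|\le\|w-U\theta\|+2/T+2\|\hat\nu-\nu(U\theta)\|.$$
For $\|\hat\nu\|\le2F$, this follows from the properties of $\Psi$. Otherwise the last term exceeds $2F$ by (11), so the inequality holds trivially. Combining it with (11) and (13) proves Proposition 2. $\square$

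**Logarithmic depth.** Take instead $K=c\log T$, and let $\psi_2^\circ$ be the identity. By (F1),
$$\mathbb P(|y|\|u\|>R)\le\mathbb P(y^2>K)+\mathbb P(\|u\|^2>Kk)\lesssim e^{-\Omega(K)}.$$
For large $c=c(F)$, (12) and Cauchy–Schwarz give $|1-g'|\le1/T$ on $[-F,F]$. Hence $\|\nu(U\theta)-\theta\|\le F/T$. By (11) and (13), Proposition 2 holds at depth $O(\log T)$, with its privacy term multiplied by $\log^2T$.

### A.4 Finishing the Proof

Let the columns of $U$ be $k$ leading eigenvectors of $\mathbb E[ww^\top]$, and take $\phi^*=\phi_U$. Then $\mathbb E\|h_{\phi^*}\|^2\lesssim V_k+\tau_k$. Choosing $r=4F^2$ in (10) gives (3). Choosing $r=t(\bar V_k+\tau_k)\gtrsim k/N$ and applying Markov's inequality gives (4). The network of logarithmic depth gives the last assertion in the same way. $\square$

## Appendix B. Proof of Theorem 3

We may again assume $V_k\le1$. Let $U_*$ consist of the first $k$ columns of $O$, and put $P_*=U_*U_*^\top$. Let $\Omega_0=[w^{(1)},\dots,w^{(M)}]$, $\Omega_1=P_*\Omega_0$ and $\zeta=\|\Omega_0-\Omega_1\|_{\rm F}$. Then $\mathbb E\zeta^2\lesssim Mk^{1-2\gamma}$.

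Let $\mathcal A$ be the set of matrices $\Delta=[h_1,\dots,h_M]=\Omega-\Omega_0$, where $\Omega$ has rank at most $k$ and columns of norm at most $F$. The matrix of errors of any $\phi_U$ on the public tasks belongs to $\mathcal A$. Write $f_m$ for the function $f$ of task $m$. The next lemma uses offset symmetrization, as in Liang et al. (2015).

**Lemma 7.** *Conditionally on $\Omega_0$,*
$$\mathbb E\sup_{\Delta\in\mathcal A}\Big[\frac18\|\Delta\|_{\rm F}^2-\sum_mf_m(h_m)\Big]\lesssim\frac{k(d+M)}N+\zeta^2 .$$

*Proof.* We first bound linear processes. Let $G$ have columns $N^{-1}\sum_n\omega_{mn}x_n^{(m)}$, where the weights are independent of the inputs and satisfy $\sum_n\omega_{mn}^2\le2N$. By (F1), $b^\top Gb'$ is centered and sub-Gaussian with variance proxy $2/N$ for all unit vectors $b,b'$. A union bound over $1/4$-nets of the two spheres gives $\mathbb E\|G\|_{\rm op}^2\lesssim(d+M)/N$.

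Since $\Omega-\Omega_1$ has rank at most $2k$,
$$\langle G,\Delta\rangle\le\sqrt{2k}\,\|G\|_{\rm op}(\|\Delta\|_{\rm F}+\zeta)+\langle G,\Omega_1-\Omega_0\rangle.$$
The last term is centered and does not depend on $\Delta$. So, for each constant $c>0$,
$$\mathbb E\sup_{\Delta\in\mathcal A}\Big[c\langle G,\Delta\rangle-\frac1{16}\|\Delta\|_{\rm F}^2\Big]\lesssim\frac{k(d+M)}N+\zeta^2.\tag{14}$$

Let $X_{mn}=h_m^\top x^{(m)}_n$ and $\chi(t)=\min\{t^2,24F^2\}$. The function $\chi$ is $10F$-Lipschitz. By (F1),
$$\mathbb E\chi(X_{mn})\ge\|h_m\|^2-\frac{3\|h_m\|^4}{24F^2}\ge\frac12\|h_m\|^2.$$
Put $Y_m=N^{-1}\sum_n(z_n^{(m)})^2$, and let $G_z$ be the matrix $G$ with weights $z_n^{(m)}\mathbf 1\{Y_m\le2\}$. On tasks with $Y_m>2$, use $X^2-2zX\ge X^2/2-2z^2$. The expression in the lemma is then at most
$$\Big[\frac1{2N}\sum_{m,n}\big(\mathbb E\chi(X_{mn})-\chi(X_{mn})\big)-\frac{\|\Delta\|_{\rm F}^2}{16}\Big]+\Big[2\langle G_z,\Delta\rangle-\frac{\|\Delta\|_{\rm F}^2}{16}\Big]+2\sum_mY_m\mathbf 1\{Y_m>2\}.$$

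The last term has mean $O(M/N)$, since $Y_m\mathbf 1\{Y_m>2\}\le2(Y_m-1)^2$. The second bracket is covered by (14). For the first, symmetrization with independent signs $\varepsilon_{mn}$ and then (F5) bound its expected supremum by
$$\mathbb E\sup_\Delta\Big[\frac1N\sum_{m,n}\varepsilon_{mn}\chi(X_{mn})-\frac{\|\Delta\|_{\rm F}^2}{16}\Big]\le\mathbb E\sup_\Delta\Big[10F\langle G_\varepsilon,\Delta\rangle-\frac{\|\Delta\|_{\rm F}^2}{16}\Big].$$
Here $G_\varepsilon$ has weights $\varepsilon_{mn}$, so (14) applies again. $\square$

*Proof of Theorem 3.* Write $\tilde\phi=\phi_{\tilde U}$, and let $\tilde\Delta$ be its error matrix. Since $\mathcal L(\tilde\phi)\le\mathcal L(\phi_{U_*})$, Lemma 7, (6) and Proposition 2 give
$$\frac1M\mathbb E\|\tilde\Delta\|_{\rm F}^2\lesssim\frac{dk}{MN}+\bar V_k+k^{1-2\gamma}.$$
Let $\Pi=I-\tilde U\tilde U^\top$. It annihilates all outputs of $\tilde\phi$, so $\|\Pi\Omega_1\|_{\rm F}\le\|\tilde\Delta\|_{\rm F}+\zeta$.

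Apply (F6) to the vectors $(\sqrt3\,v^{(m)}_i/\alpha_i)_{i\le k}$. With probability at least $1-2e^{-cM}$,
$$\frac1M\Omega_1\Omega_1^\top\succeq\frac12\,\mathbb E[P_*ww^\top P_*].$$
On this event, averaging over the private parameter gives
$$\mathbb E_w\|\Pi w\|^2\le\frac4M\|\Pi\Omega_1\|_{\rm F}^2+2\,\mathbb E\|w-P_*w\|^2 .$$
The last term is $O(k^{1-2\gamma})$, and the complementary event contributes at most $2F^2e^{-cM}\lesssim k^{1-2\gamma}$. Proposition 2, applied conditionally on $\tilde U$ and $w$, completes the proof. $\square$

## Appendix C. Proof of Theorem 4

Projection onto the ball of radius $F$ preserves privacy and cannot increase the error. We therefore assume $\|\hat w\|\le F$, which also justifies differentiating under the Gaussian integrals below. Write $\mathcal R=\mathbb E\|\hat w-w\|^2$ and
$$k_{\rm priv}=\min\big\{N^{\frac1{2\gamma}},(\rho N^2)^{\frac1{2\gamma+1}}\big\},\qquad k_{\rm pub}=\min\big\{M,(MN/d)^{\frac1{2\gamma}}\big\}.$$
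Then $r_{\rm priv}\asymp k_{\rm priv}^{1-2\gamma}$ and $r_{\rm pub}\asymp k_{\rm pub}^{1-2\gamma}$. For real $t>0$,
$$V_t\le2t^{1-2\gamma}\ \text{ if }t\le k_{\rm priv},\qquad V_t\ge t^{1-2\gamma}\ \text{ if }t\ge k_{\rm priv}.\tag{15}$$

**Lemma 8.** *Fix $w$, the public data and a $d\times j$ matrix $A$ with orthonormal columns. Let $S=\sum_nz_nA^\top x_n$. Under either privacy hypothesis of Theorem 4, every bounded measurable $\mathbb R^j$-valued function $\psi$ satisfies*
$$|\mathbb E\langle\psi(\hat w),S\rangle|\lesssim\frac j{\sqrt{V_j}}\,\big(\mathbb E\|\psi(\hat w)\|^2\big)^{1/2}.$$

*Proof.* Normalize so that $\mathbb E\|\psi(\hat w)\|^2=1$. We have $j/\sqrt{V_j}\asymp\min\{\sqrt{Nj},N\sqrt\rho\}$, and Cauchy–Schwarz gives the bound $\sqrt{Nj}$. It remains to bound the contribution of each example by $O(\sqrt\rho)$.

Let $P$ be the law of $\hat w$, and let $P_p$ be its law given $p_n=p$. The vector $\ell(p)=zA^\top x$ has mean zero and identity covariance. The contribution of example $n$ is therefore
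$$\mathbb E_p\int\langle\psi,\ell(p)\rangle\,d(P_p-P),\qquad\text{and}\qquad\mathbb E_p\int\langle\psi,\ell(p)\rangle^2dP=1.$$
Under zCDP, joint convexity gives $\chi^2(P_p\|P)\le e^{2\rho}-1$. Cauchy–Schwarz bounds the contribution by $(e^{2\rho}-1)^{1/2}$.

Under $(\epsilon,\delta)$-DP, let $\pi_p=(P_p-e^\epsilon P)_++(e^{-\epsilon}P-P_p)_+$. This measure has mass at most $2\delta$ and satisfies
$$\pi_p\le P_p+P,\qquad|P_p-P|\le(e^\epsilon-1)P+\pi_p.$$
So the contribution is at most
$$e^\epsilon-1+\Big(\mathbb E_p\int\|\psi\|^2d\pi_p\Big)^{1/2}\big(2\delta\,\mathbb E\|\ell\|^2\big)^{1/2}\le e^\epsilon-1+2\sqrt{\delta j}\le4\epsilon.\qquad\square$$

**Known basis.** By rotating coordinates, take $O=I$. Fix $k\le d$, and let $S_i=\sum_nz_nx_{n,i}$. Then
$$\frac{\partial}{\partial w_i}\mathbb E[\hat w_i-w_i\mid w]=\mathbb E[(\hat w_i-w_i)S_i\mid w]-1.$$
Multiply by $\omega_i=1-w_i^2/\alpha_i^2$, which has mean $2/3$ and vanishes at $\pm\alpha_i$. Integrating by parts gives
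$$\frac{2k}3=\mathbb E\sum_{i\le k}(\hat w_i-w_i)\Big(\omega_iS_i-\frac{2w_i}{\alpha_i^2}\Big)\lesssim\sqrt{\mathcal R}\,\Big(\frac k{\sqrt{V_k}}+k^{\gamma+1/2}\Big),$$
by Lemma 8 and Cauchy–Schwarz. Hence
$$\mathcal R\gtrsim\min\{V_k,k^{1-2\gamma}\}\qquad\text{for }1\le k\le d.\tag{16}$$
Taking $k=\min\{d,\lceil k_{\rm priv}\rceil\}$ and using (15) proves (a).

**Unknown basis.** Now put $k=\lceil k_{\rm pub}\rceil$, so that $k^{1-2\gamma}\gtrsim\min\{1,r_{\rm pub}\}$. In view of (a), it suffices to prove $\mathcal R\gtrsim\min\{V_d,k^{1-2\gamma}\}$. If $k>d/4$, this follows from (16) at index $d$. Assume $k\le d/4$.

*Directions that the public data do not locate.* If $k=M$, let $\mathcal V$ be the orthogonal complement of the public coefficient vectors $v^{(1)},\dots,v^{(M)}$. Otherwise $k^{2\gamma}\ge MN/d$, and we let $\mathcal V=\mathrm{span}(e_{k+1},\dots,e_d)$. In both cases $\mathcal V$ has dimension $d-k$ almost surely and is independent of the private coefficient vector $v$.

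Write the projection of $v$ onto $\mathcal V$ as $\beta b$, with $\beta\ge0$ and $\|b\|=1$. Complete $b$ to an orthonormal basis $b,a_1,\dots,a_j$ of $\mathcal V$, as a measurable function of $(\mathcal V,v)$. Then $j\ge d/2$ and $a_i\perp v$. Put
$$A_i=a_ib^\top-ba_i^\top,\qquad I_{\rm pub}=N\sum_{i,m}\|A_iv^{(m)}\|^2.$$
In the first case $I_{\rm pub}=0$. In the second, the basis is independent of the $v^{(m)}$, so $\mathbb EI_{\rm pub}\lesssim NdMk^{-2\gamma}\le d^2$.

We also have $\mathbb E[\beta^2\mid\mathcal V]\ge\tau_k\gtrsim k^{1-2\gamma}$, since $2k\le d$. Every linear form in $v$ has kurtosis at most $3$, so $\mathbb E[\beta^4\mid\mathcal V]\le3\,\mathbb E[\beta^2\mid\mathcal V]^2$. The Paley–Zygmund inequality gives $\mathbb P(\beta^2\ge\tau_k/2)\ge1/12$. Combining this with Markov's inequality, with probability at least $1/24$,
$$\beta^2\gtrsim k^{1-2\gamma}\quad\text{and}\quad I_{\rm pub}\lesssim d^2.\tag{17}$$

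*Integration by parts over rotations.* Condition on coefficient vectors that satisfy (17), and let $\mathcal R'$ be the conditional risk. The matrix $O$ is still Haar distributed, and so is $O_t=Oe^{tA_i}$. If all data are generated with $O_t$, the quantity $\mathbb E\langle\hat w,O_ta_i\rangle$ therefore does not depend on $t$.

Differentiate at $t=0$, using $A_ia_i=-b$ and $A_iv=\beta a_i$. This gives
$$\mathbb E\langle\hat w,Ob\rangle=\mathbb E\big[\langle\hat w,Oa_i\rangle(\beta S_i+S_i')\big],$$
where now
$$S_i=\sum_nz_n\langle x_n,Oa_i\rangle,\qquad S_i'=\sum_{m,n}z_n^{(m)}\langle x_n^{(m)},OA_iv^{(m)}\rangle.$$
The left side is at least $\beta-\sqrt{\mathcal R'}$, because $\langle w,Ob\rangle=\beta$. Since $w\perp Oa_i$, we have $\sum_i\langle\hat w,Oa_i\rangle^2\le\|\hat w-w\|^2$. Also $\sum_i\mathbb E(S_i')^2=I_{\rm pub}$.

Sum over $i$. Apply Lemma 8 to the $S_i$, conditionally on $O$ and the public data, and apply Cauchy–Schwarz to the $S_i'$. We get
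$$j\big(\beta-\sqrt{\mathcal R'}\big)\lesssim\sqrt{\mathcal R'}\,\Big(\frac{\beta j}{\sqrt{V_j}}+d\Big).$$
Since $j\ge d/2$, this implies $\mathcal R'\gtrsim\min\{\beta^2,V_d\}$. Averaging over the event (17) proves (b). $\square$

## Appendix D. Proof of Corollary 5

The lower bound is Theorem 4(b). For the upper bound, use the noise floor. With $k=d$, Proposition 2 and the trivial bound $4F^2$ give error $O(r_{\rm dim})$ for every $M$.

It remains to obtain error $O(\kappa^{1-2\gamma})$, where $\kappa=\min\{k_{\rm priv},k_{\rm pub}\}$.

- If $\kappa<c_1$, the trivial bound suffices.
- If $\kappa\ge d$, then $V_d\le V_\kappa\le2\kappa^{1-2\gamma}$ by (15), so $k=d$ suffices.
- Otherwise take $k=\lfloor\kappa/c_1\rfloor$. Then $M\ge c_1k$, $dk/(MN)\le k^{1-2\gamma}$ and $V_k\le2k^{1-2\gamma}$, so Theorem 3 gives the claim.

For $\hat\phi$, repeat the argument with $\kappa=k_{\rm priv}$ and Theorem 1. $\square$

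## Appendix E. Auxiliary Lemmas

**(F1) Spherical moments.** For a unit vector $b$, the odd moments of $b^\top x$ vanish, and
$$\mathbb E(b^\top x)^{2j}=\frac{(2j-1)!!\;d^j}{d(d+2)\cdots(d+2j-2)}\le(2j-1)!!.$$
Hence $\mathbb Ee^{tb^\top x}\le e^{t^2/2}$ for all $t$, and $\mathbb Ee^{t(b^\top x)^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$.

**(F2) Vector Hoeffding inequality** (Pinelis, 1994, Theorem 3.5). Independent centered vectors $X_1,\dots,X_N$ of Euclidean norm at most $A$ satisfy $\mathbb P(\|\sum_nX_n\|\ge t)\le2e^{-t^2/(2NA^2)}$.

**(F3) Multiplication** (Schmidt-Hieber, 2020). For every $j\ge1$, a ReLU network of width $6$, depth $j+5$ and weights at most $1$ approximates $(s,t)\mapsto st$ within $2^{-j}$ on $[0,1]^2$.

**(F4) Bernstein's theorem** (Trefethen, 2013, Theorem 8.2). Suppose a function is holomorphic and bounded by $A$ inside the ellipse with foci $\pm1$ and semiaxes summing to $\varrho>1$. Its Chebyshev truncation of degree $j$ has error at most $2A\varrho^{-j}/(\varrho-1)$ on $[-1,1]$.

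**(F5) Contraction with an offset** (Meir and Zhang, 2003). Let $\chi$ be $A$-Lipschitz, let $\varepsilon_i$ be independent uniform signs, and let $c,X_i$ be bounded real functions of $\Delta$. Then
$$\mathbb E\sup_\Delta\Big[c(\Delta)+\sum_i\varepsilon_i\chi(X_i(\Delta))\Big]\le\mathbb E\sup_\Delta\Big[c(\Delta)+A\sum_i\varepsilon_iX_i(\Delta)\Big].$$

**(F6) Sample covariance** (a special case of Vershynin, 2018, Theorem 4.6.1). Let $X_1,\dots,X_M\in\mathbb R^k$ be independent, centered and isotropic, with sub-Gaussian norms bounded by an absolute constant. There are absolute constants $c>0$ and $c_1\ge1$ such that, if $M\ge c_1k$, then $M^{-1}\sum_mX_mX_m^\top\succeq I/2$ with probability at least $1-2e^{-cM}$.
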